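# Spectrum Leasing Equilibria for Any Number of Identical MNOs and Similar MVNOs under Pairwise Hotelling Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lotfi and Sarkar characterized the subgame perfect Nash equilibrium (SPNE) of a spectrum leasing game between one mobile network operator (MNO) and one mobile virtual network operator (MVNO). They left open the case of many service providers (SPs) that all compete with one another. We treat $m$ MNOs and $n$ MVNOs by placing a uniform Hotelling segment between every two SPs. We assume that the MNOs are identical, that spectrum is offered in fixed proportional quotas at quadratic fees that make leasing profitable, and that the SPs' static advantages, net of cost, differ by at most $1/4$ (by less than $1$ for two SPs). For all $m,n\ge1$, every maximizer of an explicit function of one variable then yields a pure SPNE. The case $m=n=1$ is the earlier theorem. For $m\ge2$ and $m+n\ge10$ we also settle uniqueness: the pure SPNE is unique unless the ratio of the two spectrum fees lies in an explicit open interval, where there is a continuum of equilibria.

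**Index Terms:** Service providers, spectrum leasing, Hotelling model, multi-leader multi-follower games, subgame perfect equilibrium.

## I. Introduction

### A. Motivation and Overview

An MNO that leases spectrum to an MVNO gains a customer and strengthens a rival. In the game of [1], the MNO acquires spectrum, the MVNO leases part of it, both set access fees, and end users (EUs) subscribe. Theorem 1 of [1] reduces this game to a maximization in one variable.

Actual markets have several MNOs and many MVNOs. Section VI of [1] lists this as an open problem. It points out that SPs placed on a circle compete with only two neighbors, and asks for a geometry without that restriction. We use such a geometry and solve the resulting game.

The main difficulty is the first stage. With one MNO it is an optimization problem. With several it is a simultaneous game whose payoffs have kinks and need not be concave, so even the existence of a pure equilibrium requires an argument.

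### B. Contribution

All results concern pure strategies and hold under Assumption 1: identical MNOs, a bounded spread of net static factors, and profitable leasing. The MVNOs may differ from one another and from the MNOs, in both static factors and transaction costs.

First, we extend Theorem 1 of [1] to every $m,n\ge1$ (Section II). Each maximizer of an explicit function $P$ gives an SPNE with closed-form investments, leases, access fees and subscriptions. The maximizer is either $1$ or a root of a quartic. For $m=1$ there is no other SPNE.

Second, for $m\ge2$ and $m+n\ge10$, we determine exactly when the SPNE is unique (Section III). There is exactly one symmetric SPNE, and its degree of cooperation is continuous in the fees. Asymmetric equilibria exist precisely when the fee ratio lies strictly between two explicit numbers. For $m\ge2$ and $m+n\le9$ we construct equilibria but do not classify all of them.

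### C. Relation with the Two-Provider Game

For $m=n=1$ and equal transaction costs, our model and hypotheses are those of Theorem 1 of [1], without the optional cap on spectrum. For more SPs, [1] does not fix a general model, and the transport costs and quota rule below are our choices. Section IV of [1] studies two MNOs and one MVNO on a circle and optimizes over a common investment of the two MNOs. That is a different extension from ours, in which each MNO may deviate alone.

### D. Positioning vis-a-vis the State-of-the-Art

The closest work is [1], together with its precursor [2] and its sequel on bargaining [3]. Duan, Huang and Shou [4] study leasing and pricing by two operators. Ben Khalifa et al. [5] study wholesale pricing by two MNOs that face one MVNO, and propose an arbitrary number of MNOs as future work. We know of no earlier solution of the game of [1] for arbitrary $m$ and $n$.

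Several of our ingredients are borrowed. A segment between every two firms appears in the pyramid model [6], the spokes model [7], and [8]. Using the industry total as a firm's decision variable comes from Cournot theory [9], [10], as does finding equilibria by maximizing an auxiliary function [11]. Treating symmetric and asymmetric equilibria separately is the approach of [12].

Kulkarni and Shanbhag [13] obtain equilibria of multi-leader games from a quasi-potential. Our $P$ matches an MNO's marginal payoff only at symmetric profiles. Our main technical step is to show that the discrepancy elsewhere cannot make a deviation profitable.

## II. The General Case

### A. Model

There are $m\ge1$ MNOs, indexed by $k$, and $n\ge1$ MVNOs, indexed by $j$. Let $N=m+n$. The indices $i,l$ denote SPs of either kind.

MNO $k$ acquires $I_k\ge\delta$ units of spectrum at cost $\gamma I_k^2$, where $\gamma,\delta>0$. MVNO $j$ leases $I_{jk}$ units from MNO $k$ and pays $sI_{jk}^2$. With $T=\sum_kI_k$, the SPs hold the shares

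$$q_j=\frac1T\sum_kI_{jk},\qquad q_k=\frac1T\Big(I_k-\sum_jI_{jk}\Big).$$

The *degree of cooperation* is $Q=\sum_jq_j$, the fraction of all spectrum that is leased.

**EUs:** Every two SPs $i,l$ are joined by a unit segment that carries a uniform mass $2/(N(N-1))$ of EUs. An EU at distance $x$ from $i$ must subscribe to $i$ or to $l$, with respective utilities

$$v_i-p_i-t_{il}x,\qquad v_l-p_l-t_{li}(1-x).$$

Here $v_i$ is the static factor of SP $i$, $p_i$ is its access fee, and

$$t_{il}=\tfrac12(1+q_l-q_i).\tag{1}$$

This is the only affine function of $(q_i,q_l)$ that keeps two features of [1]: the transport costs on a segment sum to one, and $t_{il}=q_l$ when $i$ and $l$ hold all the spectrum.

Let $d_i$ be the total subscription of SP $i$ and $c_i$ its transaction cost. The payoffs are

$$\pi_j=d_j(p_j-c_j)-s\sum_kI_{jk}^2,\qquad \pi_k=d_k(p_k-c_k)+s\sum_jI_{jk}^2-\gamma I_k^2 .$$

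Call $\nu_i=v_i-c_i$ the *net static factor*. Let $\bar\nu$ be its mean over all SPs, and let $V=\max_i\nu_i-\min_i\nu_i$. Define

$$a_i=\frac{2(N-1)}N+2(\nu_i-\bar\nu),\qquad A=\sum_ja_j,\qquad \omega_j=\frac{a_j}A,\qquad H=\sum_j\omega_j^2,$$

and put $\kappa=N/(2(2N-1)^2)$ and $\rho=\gamma/s$.

Several MVNOs need a rule for dividing an MNO's offer. We use the quotas $0\le I_{jk}\le\omega_jI_k$. By Lemma 1 below, $\omega_j$ is proportional to the subscription that MVNO $j$ would obtain without leasing. Identical MVNOs have equal quotas, and a single MVNO may lease everything.

**Assumption 1.**

1. $V<1$ if $N=2$, and $V\le1/4$ if $N\ge3$.
2. All MNOs have the same net static factor. We write $a$ for their common $a_k$.
3. $\rho<H$ and $\delta<\sqrt{\kappa(A+1)/(ms)}$.

Leasing out a whole stock $I$ earns $sHI^2$. Thus $\rho<H$ says that this covers the cost of the stock, as $s>\gamma$ does in [1].

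Since $|\nu_i-\bar\nu|\le V(N-1)/N$, every $a_i$ is positive. For $N\ge3$ we have

$$a_i\ge\frac{3(N-1)}{2N}\ge1,\qquad |a_i-a_l|\le\frac12,\qquad ma+A=2(N-1)\ge2m.\tag{2}$$

### B. The sequential game framework

Moves within a stage are simultaneous, and all earlier moves are observed.

- **Stage 1:** The MNOs choose the $I_k$.
- **Stage 2:** The MVNOs choose the $I_{jk}$.
- **Stage 3:** All SPs choose the $p_i$.
- **Stage 4:** The EUs subscribe.

SPNE always means pure SPNE, and we disregard the choices of the null set of indifferent EUs. An SPNE is *symmetric* if all MNOs invest the same amount.

### C. The SPNE outcome

For $0<Q\le1$, put $\bar q=(1-Q)/m$ and $e=\frac Qm\big(1+\frac{2Q}A\big)$. Define

$$\begin{aligned}P(Q)={}&(a+\bar q)^2+\frac{HQ(A+Q)}m-\rho\,\frac{A+Q}Q\\&+\frac{m-1}m\Big[\Big(a+\frac1m\Big)\ln\frac{A+Q}Q+\frac Am\ln(A+Q)\Big],\end{aligned}$$

$$\Phi(Q)=\frac Q{A+Q}\Big[(a+\bar q)(1-\bar q)-e\big(H(A+Q)-a-\bar q\big)\Big].$$

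**Theorem 1.** *Let $m,n\ge1$ and let Assumption 1 hold. Then $P$ attains its maximum on $(0,1]$, and every maximizer $Q^*$ gives an SPNE with the following outcome.*

**(1)** $I_k^*=\sqrt{\dfrac{\kappa(A+Q^*)}{msQ^*}}$ *for every MNO.*

**(2)** $I_{jk}^*=\omega_jQ^*I_k^*$, *so that* $q_j^*=\omega_jQ^*$ *and* $q_k^*=(1-Q^*)/m$.

**(3)** $p_i^*=c_i+\dfrac{N(a_i+q_i^*)}{2(2N-1)}$.

**(4)** $d_i^*=\dfrac{a_i+q_i^*}{2N-1}$.

*Either $Q^*=1$, or $Q^*$ solves the quartic equation $(A+Q)(\Phi(Q)-\rho)=0$. If $m=1$, every SPNE is of this form.*

**Remark 1.** Let $m=n=1$, let the transaction costs be equal, and put $\Delta=v^L-v^F$ as in [1]. Then $\kappa=1/9$, $a=1+\Delta$, $A=1-\Delta$ and $H=1$. Assumption 1 becomes $|\Delta|<1$, $s>\gamma$ and $\delta<\sqrt{(2-\Delta)/(9s)}$. The substitution $Q=(1-\Delta)/(9sI_L^2-1)$ turns $P/9$ into the objective in Theorem 1 of [1], and (2)–(4) into its remaining parts.

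The first line of $P$ is an MNO's payoff, divided by $\kappa$, when all MNOs invest equally. The second line accounts for the spectrum share that an MNO takes from the other MNOs by investing alone. It vanishes for $m=1$.

### D. SPNE Analysis

We proceed by backward induction.

**Stage 4:** Put $\mu_i=p_i-c_i$ and $\theta_i=\nu_i+q_i/2$. By (1), the indifferent location on the segment from $i$ to $l$ is

$$x_{il}=\tfrac12+(\theta_i-\mu_i)-(\theta_l-\mu_l).$$

Hence $d_i=2X_i/N$, where $X_i$ is the average over $l\ne i$ of $\min\{1,x_{il}^+\}$, and $x^+=\max\{x,0\}$.

**Stage 3:** The following lemma is proved in Appendix A.

**Lemma 1.** *For every vector of shares, the pricing game has exactly one pure equilibrium. In it,*

$$d_i=\frac{a_i+q_i}{2N-1},\qquad \mu_i=\frac N2d_i,\qquad d_i\mu_i=\kappa(a_i+q_i)^2 .$$

From now on we measure payoffs in units of $\kappa$ and spectrum in units of $\sqrt{\kappa/s}$. This replaces $(\kappa,s,\gamma)$ by $(1,1,\rho)$.

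**Stage 2:**

**Lemma 2.** *The unique equilibrium leases are $I_{jk}=\omega_j\min\{I_k,\ell\}$, where $\ell>0$ is the unique solution of*

$$\Gamma(\ell):=\frac A{\ell T}+\frac1{T^2}\sum_k\min\Big\{\frac{I_k}\ell,1\Big\}=1.\tag{3}$$

*Moreover, $\ell T=A+Q$, and $\ell$ is continuous in the investments.*

*Proof.* Write $I_{jk}=\omega_jY_k$ with $0\le Y_k\le I_k$. By Lemma 1,

$$\pi_j=\omega_j^2\Big[\Big(A+\frac1T\sum_kY_k\Big)^2-\sum_kY_k^2\Big],$$

whatever the other MVNOs do. A maximizer exists by compactness. At a maximizer put $\ell=(A+\sum_kY_k/T)/T>0$. The derivative of the bracket in $Y_k$ is $2(\ell-Y_k)$, so $Y_k=\min\{I_k,\ell\}$. This gives (3). The function $\Gamma$ is jointly continuous in $\ell$ and the investments, and decreases strictly in $\ell$ from $\infty$ to $0$. The remaining claims follow. ∎

**Stage 1:** By Lemmas 1 and 2, the SPNE correspond bijectively to the pure equilibria of the game among MNOs with payoffs

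$$\pi_k=\Big(a+\frac{(I_k-\ell)^+}T\Big)^2+H\min\{I_k,\ell\}^2-\rho I_k^2.\tag{4}$$

These payoffs are continuous. Since $\min\{I_k,\ell\}^2\le\ell T\le A+1$, best responses exist and lie in a fixed compact interval. Below, a dot denotes the operator $T\,d/dT$.

**Lemma 3.** *Fix the investments of the MNOs other than $k$.*

*(i) There is a threshold $I_k^0>0$ such that $I_k-\ell$ has the sign of $I_k-I_k^0$, and $\pi_k$ increases strictly for $I_k\le I_k^0$. In particular, every MNO has $I_k\ge\ell$ in an SPNE.*

*(ii) Let $I_k$ range over an interval on which a fixed set of $r$ MNOs, including $k$, invest at least $\ell$. Suppose that the others invest at most $\ell$, with total $S$. Then $\ell=(AT+S)/(T^2-r)$ and $\dot\pi_k=2F_r$, where $q=q_k$ and*

$$F_r=(a+q)(1-q)-e_r\big[H(A+Q)-a-q\big]-\rho I_kT,\qquad e_r=\frac{A+2Q}{T^2-r}.\tag{5}$$

*Proof.* (i) The sign of $I_k-\ell$ is that of $1-\Gamma(I_k)$. As $I_k$ grows, with $T$ growing accordingly, $\Gamma(I_k)$ decreases strictly from $\infty$ to $0$. This defines $I_k^0$. Below the threshold, (4) equals $a^2+(H-\rho)I_k^2$.

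(ii) The formula for $\ell$ is (3). Differentiating it gives $-d\ell/dT=(2\ell T-A)/(T^2-r)=e_r$. Since $q=1-(T-I_k+\ell)/T$ and $T-I_k$ is fixed, $\dot q=1-q+e_r$. Now differentiate (4) and use $\ell T=A+Q$. ∎

Suppose that all MNOs invest at least $\ell$. Then $\ell=\ell(T):=AT/(T^2-m)$, which decreases in $T$. Put

$$\lambda=\frac\ell T=\frac Qm=\frac A{T^2-m},\qquad y=\frac QA,\qquad \chi=2\lambda(1+y),\qquad \beta=1-\frac1m .$$

Then $T^2=m(A+Q)/Q$, so $Q\in(0,1]$ corresponds to $T\ge T_0:=\sqrt{m(A+1)}$. Assumption 1 gives $\delta<T_0/m$. Direct differentiation gives

$$\dot\lambda=-\chi,\qquad \dot y=-2y(1+y),\qquad \dot\chi=-(2+4y)\chi,\qquad e_m=e=\chi-\lambda .$$

In this regime $F_m$ is the function

$$F(q,T)=(a+q)(1-q+e)-HG-\rho(q+\lambda)T^2,\qquad G=\tfrac12A\chi(1+2y).\tag{6}$$

Regard $P$ as a function of $T\ge T_0$. The dot derivative of its second line is $2\beta(a+\bar q)$, and $1-\bar q+e=\beta+\chi$. Therefore

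$$\dot P=2F(\bar q,T)=\frac{2T^2}m(\Phi-\rho).\tag{7}$$

The next lemma is the key step. It is proved in Appendix B.

**Lemma 4.** *Let $m\ge2$, and let $T^*$ maximize $P$ on $[T_0,\infty)$. If every other MNO invests $T^*/m$, then $T^*/m$ is the unique best response of the remaining MNO.*

*Proof of Theorem 1.* The function $P$ is continuous and tends to $-\infty$ as $Q\downarrow0$, so it has a maximizer. By (7), a maximizer below $1$ solves $\Phi(Q)=\rho$.

For $m=1$, the payoff (4) increases strictly up to $T_0$ and equals $P$ thereafter. The optimal investments are thus exactly the maximizers of $P$. For $m\ge2$, Lemma 4 shows that each maximizer gives an equilibrium of Stage 1. Parts (1)–(4) follow from Lemmas 1 and 2 on restoring the units. ∎

## III. Markets with Ten or More SPs

### A. The SPNE outcome

Define

$$\rho_1=\frac1{A+1}\Big[a-\frac{(A+2)\big(H(A+1)-a\big)}{mA}\Big],\qquad
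\rho_2=\frac1{A+1}\Big[a-\frac{(A+2)\big(H(A+1)-a\big)}{m(A+1)-1}\Big].$$

Note that $\rho_1=\Phi(1)$.

**Theorem 2.** *Let $m\ge2$ and $N\ge10$, and let Assumption 1 hold.*

**(1)** *$\Phi$ increases strictly from $0$ to $\rho_1$ on $(0,1]$. There is exactly one symmetric SPNE. It is given by Theorem 1 with*
$$Q^*=\Phi^{-1}\big(\min\{\rho,\rho_1\}\big).$$

**(2)** *There is no other SPNE unless $\rho_1<\rho<\rho_2$.*

**(3)** *If $\rho_1<\rho<\rho_2$, there is a continuum of SPNE in which $m-1$ MNOs lease out all their spectrum and one MNO keeps a positive amount.*

The proof is in Appendix C. The interval $(\rho_1,\rho_2)$ is nonempty exactly when $a<H(A+1)$, and it then lies within the admissible range $(0,H)$. This holds, for example, when all SPs have the same net static factor.

The interval arises from a kink in the payoff. Suppose that an MNO's rivals are just sold out. If it invests more, the MVNOs reduce their leases from every MNO. If it invests less, they can increase their leases only from that MNO. Its two one-sided marginal payoffs therefore differ, and may have opposite signs over a range of profiles.

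**Remark 2.** Some lower bound on $N$ is necessary in part (1). For $m=2$, $n=1$ and equal net static factors, there is an admissible $\rho$ with two symmetric SPNE (Appendix C). We do not claim that $10$ is the best bound.

### B. Numerical results

Take three MNOs and seven MVNOs with equal net static factors. Then $a=9/5$, $A=63/5$ and $H=1/7$. Evaluating the formulas gives the following rounded values.

| Fee ratio $\rho$ | Degree of cooperation $Q^*$ | Total MVNO subscription |
|---|---|---|
| 0.0303 | 0.25 | 0.676 |
| 0.0632 | 0.50 | 0.689 |
| 0.0966 | 0.75 | 0.703 |
| $\rho_1\le\rho<1/7$ | 1 | 0.716 |

Here $\rho_1\approx0.1283$ and $\rho_2\approx0.1285$, so uniqueness fails only on a short interval.

## IV. Conclusions and Future Research Directions

Under Assumption 1, the one-variable characterization of [1] extends to a construction of equilibria for any numbers of MNOs and MVNOs that all compete with one another. With at least two MNOs and ten SPs, the pure equilibrium is unique exactly outside an explicit interval of fee ratios.

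Four questions remain open:

1. existence of a pure SPNE when the MNOs are unequal;
2. spreads $V>1/4$, since we do not claim that this constant is sharp;
3. other rationing rules, and fee ratios $\rho\ge H$;
4. the full equilibrium set for $m\ge2$ and $N\le9$.

## Appendix A. Proof of Lemma 1

SP $i$ chooses $\mu_i$ to maximize $\mu_iX_i$. Let $\Theta=\max_i\theta_i-\min_i\theta_i\le V+1/2$. Thus $\Theta<3/2$ if $N=2$, and $\Theta\le3/4$ if $N\ge3$.

If all $x_{il}$ lie in $(0,1)$, the first-order conditions are $\mu_i=X_i$. Summing them shows that the mean markup is $1/2$. With $\bar\theta$ the mean of the $\theta_i$, their only solution is then

$$\mu_i=\frac12+\frac N{2N-1}(\theta_i-\bar\theta),\qquad x_{il}=\frac12+\frac{N-1}{2N-1}(\theta_i-\theta_l).\tag{8}$$

Since $\sum_iq_i=1$, this gives the formulas of the lemma.

**Step 1: (8) is an equilibrium.** All $x_{il}$ lie in $(0,1)$, and for $N\ge3$ they lie in $(1/8,7/8)$. In either case $\max_lx_{il}\le7\min_lx_{il}$.

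Let SP $i$ deviate to $\mu_i+h$. We may assume that this markup and the resulting subscription are positive. Let $\phi$ be the fraction of rivals with $x_{il}>h$, and let $\xi$ be the mean of these $x_{il}$. The new value of SP $i$'s objective is at most

$$(\mu_i+h)\,\phi\,(\xi-h)\le\phi(\mu_i+\xi)^2/4 .$$

Since $\mu_i$ is the mean of all the $x_{il}$, we have $\mu_i\ge\xi(1+6\phi)/7$. With $\tau=\sqrt\phi$,

$$(2-\tau)(1+6\tau^2)-7\tau=2(1-\tau)(1-3\tau+3\tau^2)\ge0 .$$

Hence $\tau(\mu_i+\xi)\le2\mu_i$, and the deviation yields at most $\mu_i^2$.

**Step 2: there is no other equilibrium.** In any equilibrium, let $i$ maximize and $l$ minimize $z=\theta-\mu$. If $z_i-z_l<1/2$, all indifferent locations are interior, and (8) holds. Suppose instead that $g:=z_i-z_l-1/2\ge0$.

A zero markup is always available, so an SP with subscribers has a nonnegative markup. Raising $\mu_i$ by $h$ lowers $X_i$ by at most $h$. Since $X_i\ge1/2$, optimality gives $\mu_i\ge X_i$. For each third SP $o$,

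$$\min\{1/2,\,z_i-z_o\}\ge(1/2+z_l-z_o)^+ .$$

Also, $i$ wins the whole segment between $i$ and $l$. Thus $X_i\ge\frac12+X_l+\frac1{2(N-1)}$, and

$$\Theta\ge\theta_i-\theta_l\ge1+g+X_l-\mu_l+\frac1{2(N-1)}.\tag{9}$$

All $x_{lo}$, including $x_{li}$, lie in $[-g,1/2]$.

Suppose that $X_l=0$, as is always the case for $N=2$. Then $\mu_l\le g$, since otherwise a small positive markup would earn $l$ a profit. So (9) gives $\Theta\ge1+\frac1{2(N-1)}$, a contradiction.

Suppose that $X_l>0$, and let $\phi$ be the fraction of rivals with $x_{lo}>0$. Then $X_l\le\phi/2$, and a small cut $h$ raises $X_l$ by at least $\phi h$. Hence $0\le\mu_l\le1/2$. Halving $\mu_l$ changes $X_l$ to at least $X_l-g+\mu_l/2$. This is not profitable, so $g+X_l\ge\mu_l/2$. Now (9) gives $\Theta>1-\mu_l/2\ge3/4$, again a contradiction. ∎

## Appendix B. Proof of Lemma 4

Here $m\ge2$, so $1/2\le\beta<1$, and $\lambda\le1/m\le1/2$ for $T\ge T_0$. Put $\bar a=a+1/m\ge2-\beta$.

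**Step 1: a parameter inequality.** We claim that $\frac2{mA}\le a-1+\frac2{m^2}$. For $A\ge m$ this follows from $a\ge1$. For $1\le A\le m$, (2) gives $a-1\ge1-A/m$, and convexity gives $A+2/A\le m+2/m$. This proves the claim. Multiplying it by $Q\le1$ yields

$$2\lambda y\le\frac{2y}m\le a-1+\lambda\qquad(T\ge T_0).\tag{10}$$

**Step 2: comparison of the payoff with $P$.** The rivals invest $B=\beta T^*$ in total. We describe the deviator's choice by the new total $T$ and write $\pi(T)$ for its payoff.

Let $T_1>\sqrt m$ solve $T_1-\ell(T_1)=B$. The left side is increasing, and $\ell(T^*)\le T^*/m$, so $T_1\le T^*$. Hence $\ell(T_1)=T_1-B\le T^*/m$. It follows that for $T\ge T_1$ all MNOs invest at least $\ell(T)$, and in particular $T_1\ge T_0$. By Lemma 3(i), it suffices to maximize over $T\ge T_1$. We may ignore the bound $\delta$, which $T^*/m$ satisfies.

At a total $t\ge T_1$, put $w=T^*/t$. The deviator's share is

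$$q=1-\beta w-\lambda=\bar q+\beta(1-w).$$

By (6),

$$F(q,t)-F(\bar q,t)=-\beta(1-w)\big(\rho t^2+\bar a-\beta w-\lambda-\chi\big).$$

Fix $T\ne T^*$ and put $u=T^*/T$. Let $W$ have density $2|w-1|/(1-u)^2$ on the interval between $1$ and $u$. Then $\mathbb EW=(1+2u)/3$ and $\mathbb EW^{-3}=u^{-2}$. Integrating $\dot\pi=2F(q,t)$ and (7) gives

$$\pi(T)-\pi(T^*)=P(T)-P(T^*)-\beta(1-u)^2E,\tag{11}$$

where

$$E=\rho T^2+\bar a\,\mathbb E\frac1W-\beta-\mathbb E\frac{\lambda+\chi}W .$$

Inside expectations and integrals, $\lambda$ and $\chi$ are functions of $w$:

$$\lambda=\frac{Aw^2}{T^{*2}-mw^2},\qquad \chi=w\frac{d\lambda}{dw}.$$

In particular, $\lambda/w$ is convex and $\lambda/w^2$ is increasing. Elsewhere, $\lambda,\chi,y,q$ are evaluated at $T$, and $\lambda^*$ is the value at $T^*$.

Suppose that $T\ne T^*$ maximizes $\pi$ on $[T_1,\infty)$. We show that $E>0$, which contradicts (11). Both cases use the inequality $\dot G\le-(2+4y)G$, which follows from (6).

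**Step 3: the case $T>T^*$.** Put $b=\beta u=B/T$. Along the deviation,

$$F=(a+q)(b+\chi)-HG-\rho(1-b)T^2,\qquad \dot b=-b,\qquad \dot q=b+\chi .$$

At an interior maximum, $F=0$ and $\dot F\le0$. Thus $\dot F+(2+4y)F\le0$, and therefore

$$\rho T^2\big[4(1+y)-b(3+4y)\big]\ge(b+\chi)^2+(a+q)b(1+4y).$$

The bracket on the left is at most $(1+y)(4-3b)$. Since $3(a+q)\ge b$, the right side is at least

$$(1+y)\big[b(a+q+b)+4b\lambda+4\lambda^2\big].$$

Using $q+b=1-\lambda$ and $a\ge1$, we obtain

$$\rho T^2\ge R(b):=\frac{b(2+3\lambda)+4\lambda^2}{4-3b}.\tag{12}$$

Next, integration by parts and the trapezoid bound for the convex function $\lambda/w$ give

$$\mathbb E\frac{\lambda+\chi}W=\frac2{(1-u)^2}\Big[\int_u^1\frac{\lambda(w)}w\,dw-(1-u)\lambda\Big]\le\frac{\lambda^*-\lambda}{1-u}+\frac\lambda u .$$

We have $\lambda^*-\lambda=\lambda^*(1-u^2)(1+y)$ and $\lambda\le\lambda^*u^2\le u^2/m$. By (10), the last bound is therefore at most

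$$\frac{1+u}m+\frac{2y}m+\lambda+\frac{1-u}m\le\frac2m+a-1+2\lambda .$$

Jensen's inequality gives $\mathbb E(1/W)\ge3/(1+2u)$. Hence

$$E\ge R(b)-2\lambda+\frac{2\bar a(1-u)}{1+2u}.$$

The last term is at least $(1-2b)^+$. To see this, note that

$$2(2-\beta)(1-u)-(1+2u)(1-2\beta u)$$

is affine in $\beta$. It equals $2(1-u)^2$ at $\beta=1/2$ and $1-2u+4u^2$ at $\beta=1$, and both values are nonnegative.

Let $b_0=\min\{b,1/2\}$ and $h=b_0-\lambda$. Since $\lambda\le u^2/m$, we have $h\ge0$. As $R$ is increasing, $E\ge R(b_0)-2\lambda+1-2b_0$. Expanding gives

$$(4-3b_0)E\ge(19b_0^2-17b_0+4)+h(8-17b_0)+4h^2\ge\frac{15}{76}-\frac1{64}>0 .$$

**Step 4: the case $T<T^*$.** Now $T^*>T_0$, so $T^*$ is an interior maximizer of $P$. Apply the first- and second-order conditions in the same way to

$$F(\bar q,t)=(a+\bar q)(\beta+\chi)-HG-\rho t^2/m .$$

With all quantities evaluated at $T^*$, they give

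$$4(1+y)\frac{\rho T^{*2}}m\ge\chi(\beta+\chi)+(2+4y)\beta(a+\bar q).$$

Since $\chi=2\lambda(1+y)$ and $\lambda+\bar q=1/m$, it follows that

$$\rho T^{*2}\ge\frac{(m-1)\bar a}2+m\lambda^{*2}\ge\frac34+2\lambda^{*2}\ge\frac{19}{36}+\frac43\lambda^*.\tag{13}$$

Put $v=1/u<1$. By (10), $\lambda+\chi\le a-1+4\lambda$ along the whole path. Since $W\le u$, we have $\mathbb E(1/W)\ge v$. Bounding the convex function $\lambda/w$ by its chord gives

$$\mathbb E(\lambda/W)\le\tfrac13\lambda^*+\tfrac23\lambda v .$$

Finally, $q\ge0$ means $\lambda v\le v-\beta$. Together with (13), these bounds give

$$E\ge\frac{19}{36}v^2-\frac43\lambda^*(1-v^2)-\frac23v+\beta\Big(\frac53-v\Big).$$

Since $\lambda^*\le v^2\lambda\le v^2/2$, the second term is at least $-1/6$. Using $\beta\ge1/2$,

$$E\ge\frac{19}{36}v^2-\frac76v+\frac23\ge\frac1{36}\qquad(0<v\le1).$$

Both cases are impossible, so $T^*$ is the unique maximizer of $\pi$. ∎

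## Appendix C. Proofs for Section III

**Step 1: parameter bounds.** Put $\eta=1+1/A$. For $N\ge10$, (2) gives $a_j>4/3$, and hence $A>4n/3$. The $a_j$ have variance at most $1/16$, so $H\le1.04/n$. Also,

$$HA=\sum_j\omega_ja_j\le a+\frac12,\qquad a\ge2-\frac2N-\frac n{2N},\qquad e\le\frac{2\eta-1}m .$$

Define

$$K_1=(m-1)\Big(a-\frac\eta m\Big),\qquad K_2=2\eta^2\Big(\frac1m+\frac12+3H-a\Big)^+ .$$

The following three cases cover all $m\ge2$ with $N\ge10$.

| Case | $m\ge$ | $a\ge$ | $\eta\le$ | $H\le$ | $K_1\ge$ | $K_2\le$ | $e(\frac12+H)\le$ |
|---|---|---|---|---|---|---|---|
| $n=1$ | 9 | 7/4 | 7/4 | 1 | 12.4 | 11.5 | 0.42 |
| $2\le n\le5$ | 5 | 7/5 | 11/8 | 0.52 | 4.5 | 3.3 | 0.36 |
| $n\ge6$ | 2 | 7/5 | 9/8 | 0.18 | 0.83 | 0.36 | 0.43 |

Write $C(q,Q)=H(A+Q)-a-q$. In every case,

$$K_1>K_2,\qquad a\ge\tfrac75,\qquad e\,C(q,Q)<\tfrac12\quad\text{for }q\ge0.\tag{14}$$

**Step 2: proof of Theorem 2(1).** We have $\Phi=m\Psi/T^2$, where $\Psi=(a+\bar q)(\beta+\chi)-HG$. Differentiation gives $\dot\Phi=-mZ/T^2$, with

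$$Z=\beta\big[2(a+\bar q)-\chi\big]+4\lambda(1+y)^2\big[2(a+\bar q)-\lambda-HA-3HQ\big].\tag{15}$$

Since $\lambda\le1/m$ and $1+y\le\eta$, we get $mZ/2\ge K_1-K_2>0$. Thus $\Phi$ increases strictly in $Q$, and it tends to $0$ as $Q\downarrow0$.

In a symmetric SPNE, Lemma 3(i) gives $T\ge T_0$. An upward deviation is unprofitable only if $\Phi(Q)\le\rho$. If $Q<1$, then $I_k>\max\{\ell,\delta\}$, and the two-sided first-order condition gives $\Phi(Q)=\rho$. These conditions determine $Q=\Phi^{-1}(\min\{\rho,\rho_1\})$. Existence follows from Theorem 1.

**Step 3: proof of Theorem 2(2).** Consider an asymmetric SPNE. All MNOs invest at least $\ell$, and $Q<1$. Let $q^-<\bar q<q^+$ be the least and greatest MNO shares. An upward deviation keeps all investments at or above $\ell$, so $F(q_k,T)\le0$ for every $k$.

Apply this at $q^-$, where $q^-+\lambda\le1/2$. By (14),

$$\frac{\rho T^2}2\ge\Big(\frac75+q^-\Big)(1-q^-)-\frac12>\frac12-q^-\ge\lambda .$$

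By (10), $e\le a-1+2\lambda$. Hence, for all $q\ge0$,

$$\frac{\partial F}{\partial q}=1+e-a-2q-\rho T^2<0 .$$

In particular, $F(q^+,T)<0$.

The MNO with share $q^+$ invests more than $T_0/m>\delta$, so it can reduce its investment. Let $r$ be the number of MNOs with positive shares. A small reduction raises $\ell$, and Lemma 3(ii) applies with this $r$. At the given profile, regard $F_r$ as a function of $q$, so that

$$F_r(q)=F(q,T)+(e-e_r)\,C(q,Q).$$

Optimality requires $F_r(q^+)\ge0$. Since $F(q^+,T)<0$, this forces $r<m$ and $C(q^+,Q)>0$. In particular, $q^-=0$.

The inequality $F(0,T)\le0$ reads $\rho(A+Q)\ge a-e\,C(0,Q)$. Both $e$ and $C(0,Q)$ are positive and increase with $Q$. Comparing with $Q=1$ gives $\rho>\rho_1$.

Next, $e_1\le e_r$ gives $F_1(q^+)\ge F_r(q^+)\ge0$. The function $F_1$ also decreases strictly in $q\ge0$, because $e_1<e$. Hence $F_1(\bar q)>0$, that is,

$$\rho<\Phi(Q)+\frac m{T^2}\cdot\frac{(m-1)(A+2Q)}{(T^2-m)(T^2-1)}\cdot C(\bar q,Q).$$

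The three factors in the product are positive and increase as $Q$ rises to $1$. The function $\Phi$ increases as well. At $Q=1$ the right side equals $\rho_2$. Thus $\rho<\rho_2$.

**Step 4: proof of Theorem 2(3).** Let $\rho_1<\rho<\rho_2$. Then $T_0$ maximizes $P$. By Lemma 4, each MNO's unique best response at the symmetric profile is $T_0/m$. At that profile,

$$F_m=(A+1)(\rho_1-\rho)<0,\qquad F_1=(A+1)(\rho_2-\rho)>0 .$$

The expressions (5) are continuous in the investments, so they keep these signs on a fixed neighborhood $U$ of the profile.

For $T'>T_0$ close to $T_0$, let MNOs $2,\dots,m$ invest $\ell(T')$, and let MNO 1 invest $T'-(m-1)\ell(T')>\ell(T')$. All these amounts exceed $\delta$. Payoffs are continuous and best responses are uniformly bounded, so all best responses to this profile tend to $T_0/m$ as $T'\downarrow T_0$. It therefore suffices to check deviations within $U$.

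- If any MNO invests more, Lemma 3(ii) applies with $r=m$, and its payoff falls.
- If one of MNOs $2,\dots,m$ invests less, it moves below its threshold, and its payoff falls by Lemma 3(i).
- If MNO 1 invests less, $\ell$ rises and all its rivals are sold out. Down to its own threshold, Lemma 3(ii) applies with $r=1$, so its payoff falls. Below the threshold, its payoff falls further by Lemma 3(i).

Every $T'>T_0$ sufficiently close to $T_0$ thus gives an SPNE. ∎

*Proof of Remark 2.* Here $a=A=4/3$ and $H=1$. We have $\Phi(1)=1/28$. Also $\Psi<2$, so $\Phi<6/7$ throughout. Formula (15) gives $Z<0$ at $Q=1$, so $\Phi'<0$ near $1$.

By (7), $Q=1$ maximizes $P$ for $\rho\ge6/7$, but not for $\rho<1/28$. Let $\rho_0$ be the least $\rho$ for which it does. For $\rho<\rho_0$, every maximizer is interior and satisfies $\Phi'\ge0$, so it stays away from $1$. A limit point of these maximizers as $\rho\uparrow\rho_0$ is a second maximizer at $\rho_0$. Theorem 1 gives two symmetric SPNE. ∎
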